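\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{assump}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent\emph{Proof.}\ }{\hfill$\square$\par\medskip}
\DeclareMathOperator{\sign}{sign}
\def\mR{\mathbb{R}}
\def\cK{\mathcal{K}}
\def\cF{\mathcal{F}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}

\begin{document}

\title{A three-halves law for the separability of linearly labelled Gaussian data by random sign features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large-margin classifier can fit its training set only if the classes are linearly separable in feature space. We locate this phase transition for a two layer network with $p$ random Gaussian first layer weight vectors and sign activation. The data are $n$ standard Gaussian inputs of dimension $d\to\infty$ with noiseless halfspace labels. When $d^\ell\ll p\ll d^{\ell+2}$ for a fixed odd $\ell$, we prove a sharp threshold at
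$n=\sqrt{2\pi/3}\;p^{3/2}/(\zeta_\ell\sqrt d)$,
where $\zeta_\ell^2$ is the Hermite weight of the sign function above degree $\ell$. Hence the smallest separating width has order $n^{2/3}d^{1/3}$ whenever $n\gg d$ and $n$ is at most polynomial in $d$. The result shows how far the Gaussian equivalent phase boundary of Huang and Yang can be extended for this model. It stays exact to leading order for $d\ll p\ll d^3$. In each later range it is too small by the factor $\zeta_1/\zeta_\ell$, which is unbounded in $\ell$. For polynomial widths $p\ge d$ we also show that the best test error of any linear rule on these features has order $\sqrt{d/p}$.
\end{abstract}

\section{Introduction}

Margin based methods such as the support vector machine (SVM), distance weighted discrimination (DWD) and logistic regression behave very differently according to whether the training classes can be separated by a hyperplane. Separability makes the hard margin SVM feasible, and it leaves unpenalized DWD and logistic regression without a minimizer. When the covariates are the outputs of a random hidden layer, a basic question is how wide that layer must be for separation to occur.

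With purely random labels, $p$ features in general position separate about $2p$ observations \citep{cover}. \cite{candes} found the threshold for Gaussian covariates with logistic labels, and \cite{mrsy} treated general links. \cite{huang} analyzed a family of margin based classifiers by the replica method and obtained the phase boundary for a monotone link as a corollary. They applied their formulas to a network with sign activation and noiseless labels, after replacing the features by a linear function of the input plus Gaussian noise. \cite{gerace} computed the boundary for the same network by the replica method and observed that the critical ratio $p/n$ falls as $n/d$ grows. All of these calculations take $n$, $p$ and the input dimension $d$ to be proportional.

Much of that picture has since been made rigorous. \cite{loureiro} proved the error formulas for Gaussian covariates, and \cite{hulu} and \cite{ms} justified the Gaussian replacement for empirical risk minimization. The closest result to ours is that of \cite{mrss}, who established universality of the maximum margin for smooth activations and regular links, again in the proportional regime. Beyond that regime, least squares is understood at all polynomial scalings \citep{gmmm,hlm}. For other losses, \cite{wen} proved a conditional form of Gaussian equivalence when $n\asymp p\asymp d^2$ and used it to study interpolation. Sufficient widths for separating general sets have also been given, for example by \cite{dirksen}. As far as we know, the sharp separability thresholds in this literature all have $n$ proportional to $p$.

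The aim of this paper is to find the threshold for the network of \cite{huang} when the width is much larger than the input dimension. We show that it grows like $p^{3/2}/\sqrt d$, and we determine the leading constant whenever $d^\ell\ll p\ll d^{\ell+2}$ for a fixed odd $\ell$. The constant agrees with the Gaussian equivalent model for $\ell=1$ and is strictly larger for every $\ell\ge3$. In terms of width, about $n^{2/3}d^{1/3}$ features are necessary and sufficient when $n\gg d$ is polynomial in $d$. This is a vanishing fraction of the sample size. We also give a lower bound on the test error that applies to every loss function and tuning parameter.

The proof combines several known ideas. Gaussian comparison for capacity problems is due to \cite{stojnic}. Comparing minima through a free energy over a restricted parameter set follows \cite{ms}. Primal and dual arguments for universality appear in \cite{ot} and \cite{mrss}. \cite{wen} applied the fourth moment theorem to random features, and the splitting into low and high degree harmonics comes from \cite{gmmm}. We also use the small ball method of \cite{mendelson}. What we add is a reduction to a thin band of observations around the decision boundary, in which observations and features play symmetric roles. A single comparison lemma then produces a separating vector below the threshold and, with the roles exchanged, a certificate of non-separability above it. No delocalization property of an optimizer of the original problem is needed.

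Section \ref{main} describes the model and states the results. Section \ref{numeric} evaluates the constants, and Section \ref{discussion} summarizes what is and is not settled. All proofs are in the Appendix.

\section{Main analytical results}\label{main}

\subsection{Overview of the random features model}

\begin{assump}\label{a1}
The inputs $z_1,\dots,z_n\sim N(0,I_d)$ and the weights $w_1,\dots,w_p\sim N(0,I_d/d)$ are independent. For a nonzero vector $\beta_\star$, fixed or independent of them, the features and labels are
\[
x_{ij}=\sign(w_j^Tz_i),\qquad y_i=\sign(\beta_\star^Tz_i).
\]
\end{assump}
The data are called \emph{separable} if some $\theta\in\mR^p$ satisfies $y_ix_i^T\theta>0$ for all $i\le n$. Limits are taken as $d\to\infty$, and $p\ll p'$ means $p/p'\to0$.

Let $\sigma_r$ be the coefficient of the sign function on the orthonormal Hermite polynomial of degree $r$. It vanishes for even $r$, and we have
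\[
\sigma_{2j+1}^2=\frac2\pi\binom{2j}{j}\frac{1}{4^j(2j+1)},\qquad
\zeta_\ell^2:=\sum_{r>\ell}\sigma_r^2=1-\sum_{r\le\ell}\sigma_r^2 .
\]
In the notation of \cite{huang}, $\gamma_1=\sigma_1=\sqrt{2/\pi}$ and $\gamma_\star=\zeta_1$.

\begin{assump}\label{a2}
For a fixed odd integer $\ell\ge1$, $\;d^\ell\ll p\ll d^{\ell+2}$.
\end{assump}

\subsection{Phase transition}

Our main result is the following.

\begin{proposition}\label{prop1}
Under Assumptions \ref{a1} and \ref{a2}, define
\[
n_\ell=\sqrt{\frac{2\pi}{3}}\;\frac{p^{3/2}}{\zeta_\ell\sqrt d}.
\]
If $\limsup n/n_\ell<1$, the probability that the data are separable tends to one. If $\liminf n/n_\ell>1$, it tends to zero.
\end{proposition}

An informal explanation of the exponent is as follows. A linear combination of the features reproduces $\beta_\star^Tz/\|\beta_\star\|$ up to a noise of size about $\zeta_\ell\sqrt{d/p}$. Only observations that close to the boundary are in danger, and the $p$ coefficients can repair about $p$ of them. Balancing $n\zeta_\ell\sqrt{d/p}$ against $p$ gives the stated order. Noise of degree at most $\ell$ does not count, because it lies in a space of dimension $O(d^\ell)\ll p$ and can be cancelled at negligible cost.

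Now add features one at a time, and let $p_{\min}$ be the first width at which the $n$ observations become separable.

\begin{corollary}\label{cor1}
Let Assumption \ref{a1} hold. If $d^{(3\ell-1)/2}\ll n\ll d^{(3\ell+5)/2}$ for a fixed odd $\ell\ge1$, then in probability
\[
\frac{p_{\min}}{n^{2/3}d^{1/3}}\longrightarrow\left(\frac{3\zeta_\ell^2}{2\pi}\right)^{1/3}.
\]
For any sequence with $d\ll n\le d^L$ and $L$ fixed, this ratio and its reciprocal are bounded in probability.
\end{corollary}

\subsection{Comparison with the Gaussian equivalent model}

For this network with $p/d=\psi\ge1$, Corollary 1 of \cite{huang} places the boundary at $n/p=\alpha_G(\psi)$, where
\begin{equation}\label{alphaG}
\frac1{\alpha_G(\psi)}=\min_{c\in\mR}E(cYZ_1+Z_2)_+^2,\qquad Y=\sign(\rho Z_1+\tilde\tau Z_3).
\end{equation}
Here $Z_1,Z_2,Z_3$ are independent standard normal variables, and
\[
\tilde\tau^2=1-\rho^2=E\frac{\gamma_\star^2}{\gamma_1^2X+\gamma_\star^2}.
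\]
The variable $X$ follows the limiting spectral law of $\sum_jw_jw_j^T$, which is supported on $[(\sqrt\psi-1)^2,(\sqrt\psi+1)^2]$. The formula was derived for fixed $\psi$. The next statement says what happens if it is used with $\psi\to\infty$.

\begin{corollary}\label{cor2}
Under Assumptions \ref{a1} and \ref{a2}, the true threshold satisfies
\[
\frac{n_\ell}{p\,\alpha_G(p/d)}\longrightarrow\frac{\zeta_1}{\zeta_\ell}.
\]
The limit equals one for $\ell=1$, exceeds one for $\ell\ge3$, and grows like $\ell^{1/4}$.
\end{corollary}

\subsection{A lower bound on the generalization error}

Let $\cE(\theta)=P(y_{new}x_{new}^T\theta\le0)$ be the error on a fresh observation, with the weights and $\beta_\star$ held fixed.

\begin{proposition}\label{prop2}
Let Assumption \ref{a1} hold, and let $d\le p\le d^L$ with $L$ fixed. There are constants $c,C>0$, depending only on $L$, such that with probability tending to one
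\[
\inf_{\theta\in\mR^p}\cE(\theta)\ge c\sqrt{d/p},
\]
while $E\inf_\theta\cE(\theta)\le C\sqrt{d/p}$ for all large $d$.
\end{proposition}

The lower bound holds for all $\theta$ at once. It therefore covers every loss, every penalty and every sample size.

\section{Numerical analysis}\label{numeric}

Table \ref{tab} evaluates the limits of Section \ref{main} in the first four ranges. The entries come from the formulas and are not simulation estimates. Once $p$ has passed $d^3$, the network separates about $19\%$ more observations than the Gaussian equivalent model allows. Past $d^5$ the excess is about $32\%$.

\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\hline
$\ell$ & range of $p$ & $\zeta_\ell^2$ & $n_\ell\sqrt d/p^{3/2}$ & $p_{\min}/(n^2d)^{1/3}$ & $\zeta_1/\zeta_\ell$\\
\hline
1 & $d\ll p\ll d^3$ & 0.3634 & 2.401 & 0.558 & 1\\
3 & $d^3\ll p\ll d^5$ & 0.2573 & 2.853 & 0.497 & 1.188\\
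5 & $d^5\ll p\ll d^7$ & 0.2095 & 3.162 & 0.464 & 1.317\\
7 & $d^7\ll p\ll d^9$ & 0.1811 & 3.401 & 0.442 & 1.416\\
\hline
\end{tabular}
\caption{Limiting constants at the phase transition.}\label{tab}
\end{table}

\section{Conclusion}\label{discussion}

We have studied random sign features with Gaussian inputs and noiseless halfspace labels, at widths polynomial in the dimension. For this model we found the following.
\begin{itemize}
\item When $n\gg d$, the width at which the classes become separable has order $n^{2/3}d^{1/3}$.
\item The Gaussian equivalent boundary has the correct leading constant for $d\ll p\ll d^3$, and the wrong one in every later range $d^\ell\ll p\ll d^{\ell+2}$.
\item For $p\ge d$, no choice among margin based methods can bring the test error below order $\sqrt{d/p}$.
\end{itemize}
When $p$ is comparable to $d^3,d^5,\dots$, we obtain the order of the threshold but not its constant. We make no claim about other activations, noisy labels or superpolynomial widths.

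\section*{Appendix}
\setcounter{equation}{0}
\def\theequation{A\arabic{equation}}

The letters $c,C$ denote positive constants that do not depend on $d$ and may change from line to line. We write w.h.p.\ for ``with probability tending to one'', and $Z$ for a standard normal variable. The norm $\|\cdot\|$ is Euclidean, and $\|f\|_q$ is the $L^q$ norm of a function of a uniform unit vector.

\section*{Preliminaries}

\paragraph{A symmetric form of the data.}
Put $D=d-1$ and rotate $\beta_\star$ onto the positive first axis. Write $y_iz_i=(|z_{i1}|,z_i')$ and $w_j=(w_{j1},w_j')$, and set
\[
u_i=\frac{z_i'}{\|z_i'\|},\quad S_i=\frac{\sqrt D\,|z_{i1}|}{\|z_i'\|},\quad
v_j=\frac{w_j'}{\|w_j'\|},\quad B_j=\frac{\sqrt D\,w_{j1}}{\|w_j'\|}.
\]
All these variables are independent. The $u_i$ and $v_j$ are uniform unit vectors in $\mR^D$. Each $B_j$ is a Student variable with $D$ degrees of freedom, and $S_i$ has the law of $|B_j|$. Since the activation is odd,
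\begin{equation}\label{A}
A_{ij}:=y_ix_{ij}=\sign\big(\sqrt D\,u_i^Tv_j+S_iB_j/\sqrt D\big).
\end{equation}
Separability means that $A\theta$ has positive entries for some $\theta$. If $n$ and $p$ are polynomial in $d$, a union bound shows that w.h.p.
\begin{equation}\label{typ}
\max_{i\ne i'}|u_i^Tu_{i'}|,\ \max_{j\ne j'}|v_j^Tv_{j'}|\le D^{-1/4},\qquad
\max_iS_i,\ \max_j|B_j|\le D^{1/4}.
\end{equation}

Let $\mu(x)=E\sign(\sqrt D\,u^Tv+x)$, an odd function. The density of $\sqrt D\,u^Tv$ is proportional to $(1-x^2/D)_+^{(D-3)/2}$, which lies between $1-x^2/2$ and $1$. Hence, for all $x$,
\begin{equation}\label{mu}
|\mu(x)|=P(|\sqrt D\,u^Tv|\le|x|)\le C|x|,\quad
|\mu(x)-\mu'(0)x|\le C|x|^3,\quad \mu'(0)\to\gamma_1 .
\end{equation}

\paragraph{Spherical harmonics.}
For the facts in this paragraph see \cite{muller} and \cite{gmmm}. The spherical harmonics of degree $r$ in $\mR^D$ form a space of dimension $N_r$. This number is nondecreasing in $r$, and $N_r\sim D^r/r!$ for fixed $r$. Let $Q_r$ be the Gegenbauer polynomial with $Q_r(1)=1$, and put $q_r=\sqrt{N_r}\,Q_r$. Then $u\mapsto q_r(u^Tv)$ is a harmonic of degree $r$, and
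\begin{equation}\label{add}
E_u\,q_r(u^Tv)\,q_{r'}(u^Tv')=1_{\{r=r'\}}\,Q_r(v^Tv').
\end{equation}
Laplace's formula states that $Q_r(x)=E(x+\mathrm{i}\sqrt{1-x^2}\,U)^r$, where $U$ is one coordinate of a uniform unit vector in $\mR^{D-1}$. For fixed $r$, the polynomial $q_r(\cdot/\sqrt D)$ converges coefficientwise to the orthonormal Hermite polynomial. In particular $Eq_r(u^Tv)^4\le C_r$, and
\[
\sign(u^Tv)=\sum_{r\text{ odd}}s_r\,q_r(u^Tv),\qquad \sum_rs_r^2=1,\qquad s_r\to\sigma_r .
\]

\paragraph{Wiener chaos.}
For a harmonic $f$ of degree $r\ge1$ and $g\sim N(0,I_D)$, define
\[
\tilde f=\|g\|^rf(g/\|g\|)\big/(E\|g\|^{2r})^{1/2}.
\]
This is a homogeneous harmonic polynomial in $g$, so it belongs to the Wiener chaos of order $r$. For fixed $r$ the radial factor tends to one in probability. Moreover $E\tilde f^2=\|f\|_2^2$ and $E\tilde f^4=c_{r,D}\|f\|_4^4$, where $1\le c_{r,D}\to1$. We use three results from \citet[Chapters 2, 5 and 6]{np}.
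\begin{itemize}
\item Hypercontractivity, which gives $\|f\|_4\le3^{r/2}\|f\|_2$.
\item The fourth cumulant $\operatorname{cum}_4\tilde f=E\tilde f^4-3(E\tilde f^2)^2$ is nonnegative.
\item The fourth moment theorem of Nualart--Peccati and Peccati--Tudor. Consider random vectors of fixed length whose components lie in chaoses of fixed orders. If the covariance matrices converge and the fourth cumulant of each component tends to zero, then the vectors converge in law to a centered Gaussian with the limiting covariance.
\end{itemize}

\paragraph{Gaussian comparison.}
Let $\cK$ and $\mathcal L$ be compact convex sets, and let $\varphi$ be continuous and convex-concave on $\cK\times\mathcal L$. Let the matrix $G$ and the vectors $g,g'$ have independent standard normal entries. By \citet[Theorem 3]{toh}, for every real $x$,
\begin{multline}\label{cgmt}
P\Big(\min_{\theta\in\cK}\max_{\xi\in\mathcal L}\{\xi^TG\theta+\varphi(\theta,\xi)\}>x\Big)\\
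\le2P\Big(\min_{\theta\in\cK}\max_{\xi\in\mathcal L}\{\|\theta\|\xi^Tg+\|\xi\|\theta^Tg'+\varphi(\theta,\xi)\}\ge x\Big).
\end{multline}

The first lemma says that no combination of polynomially many nearly orthogonal sign features can be small on most of the sphere.

\begin{lemma}\label{small}
Fix $L$. Let $v_1,\dots,v_k$ be unit vectors with $k\le D^L$ and $|v_j^Tv_{j'}|\le D^{-1/4}$ for $j\ne j'$. Let $|\delta_j|\le D^{-1/4}$. There is $c=c(L)>0$ such that, for large $D$ and every $\theta\in\mR^k$, the function $f(u)=\sum_j\theta_j\sign(\sqrt D\,u^Tv_j+\delta_j)$ satisfies
\[
\|f\|_2\ge c\|\theta\|,\qquad P_u(|f|\ge c\|f\|_2)\ge c .
\]
\end{lemma}

\begin{pf}
Fix an odd $R>4L$. The complex number in Laplace's formula has squared modulus at most $\min(1,x^2+U^2)$. So for $r\ge R$ and $|x|\le D^{-1/4}$,
\[
|Q_r(x)|\le E(x^2+U^2)^{R/2}\le CD^{-R/4}.
\]
By Gershgorin's theorem, all the matrices $(Q_r(v_j^Tv_{j'}))_{j,j'}$ with $r\ge R$ have their eigenvalues in $[1/2,2]$ for large $D$.

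Let $s_{jr}$ be the coefficient of $q_r(u^Tv_j)$ in the $j$th shifted sign function. Then $\sum_rs_{jr}^2=1$, and by (\ref{mu}) we have $s_{jR}\to\sigma_R\ne0$ uniformly in $j$. By (\ref{add}), the harmonic components $f_r$ of $f$ satisfy
\[
\|f_R\|_2^2\ge\sigma_R^2\|\theta\|^2/4,\qquad \sum_{r>R}\|f_r\|_2^2\le2\|\theta\|^2 .
\]
This proves the first claim, and shows that $\bar f=\sum_{r\le R}f_r$ has $\|\bar f\|_2\ge c\|f\|_2$. Hypercontractivity gives $\|\bar f\|_4\le C\|\bar f\|_2$. By H\"older's inequality,
\[
\|\bar f\|_2^2=Ef\bar f\le\tfrac12\|\bar f\|_2^2+\|f\|_2\,\|\bar f\|_4\,P\big(|f|\ge\tfrac12\|\bar f\|_2\big)^{1/4},
\]
and the second claim follows.
\end{pf}

\section*{Proof of Proposition \ref{prop1}}

Write $\zeta=\zeta_\ell$, $a=\zeta/\gamma_1$ and $\nu_\star=\sqrt{2\pi/3}$, so that $\nu_\star\gamma_1=2/\sqrt3$. Separability is monotone in $n$. We may therefore assume that
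\[
n\zeta\sqrt d/p^{3/2}\to\nu\in(0,\infty),\qquad \nu\ne\nu_\star .
\]
Rescale the distance to the boundary by $T_i=a^{-1}S_i\sqrt{p/D}$. Then (\ref{A}) becomes
\[
A_{ij}=\chi(u_i,T_i;v_j,B_j),\qquad
\chi(u,t;v,b)=\sign\big(\sqrt D\,u^Tv+a\,tb/\sqrt p\big).
\]
The function $\chi$ is symmetric in its two pairs of arguments. The density of $S_i$ is decreasing and converges locally uniformly to $\gamma_1e^{-s^2/2}$. As $p/D\to\infty$, the density $f_T$ of $T_i$ satisfies
\begin{equation}\label{dens}
\sup_{t\ge0}\frac np f_T(t)\le\nu+o(1),\qquad
\frac np f_T(t)\to\nu\ \text{ uniformly on bounded sets of }t\ge0.
\end{equation}

For a constant $M\ge1$, say that an observation is in the \emph{band} if $T_i\le M$. By (\ref{dens}), the band contains $(\nu M+o_P(1))p$ observations, and the law of $T_i$ given $T_i\le M$ tends to the uniform law on $[0,M]$. We extend the data to an infinite sequence. The membership indicators, the successive observations in the band and the successive observations outside it then form three independent i.i.d.\ sequences.

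Lemmas \ref{transfer} and \ref{gauss} below give approximate solutions of the separation problem and of its dual. Lemma \ref{round} will turn these into exact conclusions.

\subsection*{Two uniform lower bounds}

\begin{lemma}\label{round}
(a) There is $\eta_0=\eta_0(\ell,\nu)>0$ such that w.h.p.\ $A^T\lambda\ne0$ for every $\lambda$ in
\[
\Lambda=\Big\{\lambda\in\mR^n:\ \|\lambda\|=1,\ \sum_i|\lambda_i|(1+T_i)\le\eta_0\sqrt p\Big\}.
\]
(b) There are $M_0\ge1$ and $c_1>0$, depending only on $\ell$, with the following property. Fix $M$, and let $A'$ consist of the rows given by the first $k\ge M_0p$ observations in the band. Then w.h.p.\ $\sum_{i\le k}|(A'\theta)_i|\ge c_1k\|\theta\|$ for all $\theta\in\mR^p$.
\end{lemma}

\begin{pf}
(a) Put $\omega_i=1+T_i$. By (\ref{dens}), $\sum_i\omega_i^{-2}$ has mean and variance at most $(\nu+o(1))p$. So w.h.p.\ it is at most $2\nu p$. Condition on observations satisfying this bound and their part of (\ref{typ}). The columns $A_j$ of $A$ are then i.i.d.

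On the event $|B_j|\le1$, which has probability at least $1/2$, Lemma \ref{small} applies to $\lambda^TA_j$ as a function of $v_j$. Thus $\phi(x)=\min(|x|,1)$ satisfies $E\phi(\lambda^TA_j)\ge c$ for all unit $\lambda$, with $c$ depending only on $\ell$.

Let $W=p^{-1/2}\sum_j\epsilon_jA_j$ with independent random signs $\epsilon_j$. By symmetrization and contraction,
\begin{equation}\label{sym}
E\sup_{\lambda\in\Lambda}\Big\{E\phi(\lambda^TA_1)-\frac1p\sum_j\phi(\lambda^TA_j)\Big\}
\le\frac2{\sqrt p}\,E\sup_{\lambda\in\Lambda}\lambda^TW .
\end{equation}
For $x>0$ and $\lambda\in\Lambda$,
\[
\lambda^TW\le x\eta_0\sqrt p+\Big\{\sum_i(|W_i|-x\omega_i)_+^2\Big\}^{1/2}.
\]
Also $E(|W_i|-x\omega_i)_+^2\le EW_i^4/(x\omega_i)^2\le3/(x\omega_i)^2$. With $x=\eta_0^{-1/2}$, the right side of (\ref{sym}) is at most $2(1+\sqrt{6\nu})\sqrt{\eta_0}$. This is below $c/2$ for small $\eta_0$. By the bounded differences inequality, w.h.p.\ $p^{-1}\sum_j\phi(\lambda^TA_j)\ge c/4$ on all of $\Lambda$.

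(b) Condition on features satisfying their part of (\ref{typ}). In the band $S_i\le1$ for large $d$. Lemma \ref{small} then gives $P(|(A'\theta)_i|\ge c)\ge c$ for every unit $\theta$, with $c$ depending only on $\ell$. This event says that the row lies in one of two disjoint halfspaces of $\mR^p$.

Halfspaces have VC dimension $p+1$. The expected largest deviation between their empirical and true probabilities is therefore at most $C\sqrt{p/k}$ with $C$ absolute \citep[Theorem 8.3.23]{vershynin}. Take $M_0$ large and apply the bounded differences inequality. Then w.h.p.\ every unit $\theta$ has $|(A'\theta)_i|\ge c$ for at least $ck/2$ indices.
\end{pf}

\subsection*{Comparison with a Gaussian problem}

The following setting will be used twice, so we state it without saying which side represents the observations. Fix a constant $K$. Let $k,m\le Kp$ and $k_0=\lceil\sqrt{pd^\ell}\,\rceil$, so that $d^\ell\ll k_0\ll p$. Let $b\in\mR^k$ be deterministic with $\sum_jb_j^6\le Kp$. All the random variables in the next list are independent.
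\begin{itemize}
\item The \emph{frame} $\cF$ consists of uniform unit vectors $v_1,\dots,v_k$ and of $k_0$ i.i.d.\ \emph{reserve} pairs $(v_l',b_l')$. Each $v_l'$ is uniform, and $E|b_l'|\le K$.
\item The \emph{rows} are $m$ i.i.d.\ pairs $(u_i,t_i)$. Each $u_i$ is uniform, and $Et_i^6\le K$. The law of $t_i$ converges either to $N(0,1)$ or to the uniform law on $[0,M]$.
\item The \emph{Gaussian rows} are $m$ i.i.d.\ pairs $(g_i,t_i^\circ)$, where $g_i\sim N(0,I_k)$ and $t_i^\circ$ has the limiting law of $t_i$.
\end{itemize}
From now on, sums over $r$ run over odd degrees. For $\theta\in\mR^k$ define
\[
F_{\theta,r}(u)=\sum_{j\le k}\theta_jq_r(u^Tv_j),\qquad
h_\theta=-\sum_{r\le\ell}\sqrt{N_r}\,F_{\theta,r},\qquad
\theta_l'=\frac{2}{k_0}\,\big(h_\theta(v_l')\big)_+ .
\]
The reserve weights $\theta'_l$ are nonnegative. Their purpose is to cancel the low degree part of the first sum in
\[
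X_\theta(u,t)=\sum_{j\le k}\theta_j\,\chi(u,t;v_j,b_j)+\sum_{l\le k_0}\theta_l'\,\chi(u,t;v_l',b_l').
\]
The Gaussian counterpart of $X_\theta(u_i,t_i)$ is
\[
X^\circ_{\theta,i}=\zeta\big(g_i^T\theta+t_i^\circ\,b^T\theta/\sqrt p\big).
\]
Let the residual $e(x,t)$ be either $|x|$ or $(\kappa(1+t)-x)_+$ with a constant $\kappa>0$. Define $H,H^\circ\ge0$ by
\[
H(\theta)^2=\sum_{i\le m}e\big(X_\theta(u_i,t_i),t_i\big)^2,\qquad
H^\circ(\theta)^2=\sum_{i\le m}e\big(X^\circ_{\theta,i},t_i^\circ\big)^2 .
\]

\begin{lemma}\label{transfer}
Let $\cK$ be a deterministic compact subset of $\{\theta:\sum_j\theta_j^4\le K/p\}$ such that $\min_\cK H^\circ=o_P(\sqrt p)$. Let $\Gamma(\theta,\cF)\ge0$ satisfy $E\,\Gamma(\theta,\cF)\le\Gamma_0$ for all $\theta\in\cK$. Fix $\varepsilon,\delta>0$. For all large $d$ there is $\hat\theta\in\cK$, a measurable function of the frame and the rows, such that with probability at least $1-3\delta$
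\[
H(\hat\theta)\le\varepsilon\sqrt p\qquad\text{and}\qquad\Gamma(\hat\theta,\cF)\le\Gamma_0/\delta .
\]
\end{lemma}

\begin{pf}
On $\cK$ we have $\|\theta\|\le C$ and $|b^T\theta|\le C\sqrt p$. For fixed $\theta$ and $u$, the variable $F_{\theta,r}(u)$ is a sum of independent centered terms. Averaging over the frame gives
\begin{equation}\label{mom}
\begin{gathered}
EF_{\theta,r}(u)^2=\|\theta\|^2,\qquad EF_{\theta,r}(u)^4\le3\|\theta\|^4+C_r/p,\\
Eh_\theta(u)^2\le Cd^\ell,\qquad Eh_\theta(u)^4\le Cd^{2\ell}.
\end{gathered}
\end{equation}

\emph{Step 1: only the high degrees and the signal remain.}
Define $\Delta_\theta$ by
\begin{equation}\label{dec}
X_\theta(u,t)=\sum_{r>\ell}s_rF_{\theta,r}(u)+\zeta\,t\,b^T\theta/\sqrt p+\Delta_\theta(u,t).
\end{equation}
We claim that $E\Delta_\theta^2\to0$ uniformly on $\cK$, where the expectation is over the frame and one row $(u,t)$. Put $\delta_j=atb_j/\sqrt p$. Then $\Delta_\theta=\Delta_1+\Delta_2+\Delta_3$ with
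\begin{align*}
\Delta_1&=\sum_j\theta_j\{\chi(u,t;v_j,b_j)-\sign(u^Tv_j)-\mu(\delta_j)\},\\
\Delta_2&=\sum_j\theta_j\mu(\delta_j)-\zeta\,t\,b^T\theta/\sqrt p,\\
\Delta_3&=\sum_l\theta_l'\,\chi(u,t;v_l',b_l')+\sum_{r\le\ell}s_rF_{\theta,r}(u).
\end{align*}
Given $(u,t)$, the terms of $\Delta_1$ are independent and centered. By (\ref{mu}) and the Cauchy--Schwarz inequality, $E\Delta_1^2\le C\sum_j\theta_j^2|b_j|/\sqrt p\le C/\sqrt p$. Since $a\gamma_1=\zeta$, (\ref{mu}) also gives
\begin{equation}\label{d2}
|\Delta_2|\le o(1)|t|+C|t|^3p^{-3/2}\|\theta\|\Big(\sum_jb_j^6\Big)^{1/2}\le o(1)|t|+C|t|^3/p .
\end{equation}

Given $(u,t)$ and the $v_j$, the first sum in $\Delta_3$ is an average of $k_0$ independent copies of $2(h_\theta(v'))_+\chi(u,t;v',b')$. By (\ref{mom}) its conditional variance has mean at most $Cd^\ell/k_0\to0$. To find its conditional mean, write $2(h_\theta)_+=h_\theta+|h_\theta|$. The function $h_\theta$ is odd, so $|h_\theta|$ is even, and (\ref{add}) gives
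\begin{equation}\label{cancel}
E_{v'}\big[2(h_\theta(v'))_+\sign(u^Tv')\big]=E_{v'}\big[h_\theta(v')\sign(u^Tv')\big]=-\sum_{r\le\ell}s_rF_{\theta,r}(u).
\end{equation}
The conditional mean of $\Delta_3$ is therefore bounded in absolute value by
\[
4E_{v',b'}\Big[|h_\theta(v')|\,1\big\{|\sqrt D\,u^Tv'|\le a|tb'|/\sqrt p\big\}\Big].
\]
By Minkowski's inequality, (\ref{mom}) and (\ref{mu}), the $L^2$ norm of this bound over the $v_j$ is at most $C|t|\sqrt{d^\ell/p}$. As $d^\ell\ll p$, the claim follows.

\emph{Step 2: each fixed $\theta$ is regular for most frames.}
Let $\mathbf Q_r=(Q_r(v_j^Tv_{j'}))_{j,j'\le k}$ and define
\[
\cD(\theta,\cF)=E_{u,t}\Delta_\theta^2+\sum_{r>\ell}s_r^2\,\|(\mathbf Q_r-I)\theta\|
+\sum_{r>\ell}2^{-r}\min\{1,\operatorname{cum}_4\tilde F_{\theta,r}\}.
\]
The cumulants are computed with the frame held fixed. All three terms are nonnegative, and each has mean $o(1)$ uniformly on $\cK$. For the first term this is Step 1. For the second, independence of the $v_j$ gives, for odd $r>\ell$,
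\[
E\|(\mathbf Q_r-I)\theta\|^2=(k-1)\|\theta\|^2/N_r\le Cp/N_{\ell+2}\to0 .
\]
For the third, (\ref{mom}) and Jensen's inequality give, for fixed $r$,
\[
E\operatorname{cum}_4\tilde F_{\theta,r}\le c_{r,D}(3\|\theta\|^4+C_r/p)-3\|\theta\|^4\to0,
\]
and we sum over $r$ by dominated convergence. By Markov's inequality there is a sequence $\varepsilon_d\to0$ with
\begin{equation}\label{reg}
\sup_{\theta\in\cK}P\big(\cD(\theta,\cF)>\varepsilon_d\big)\to0 .
\end{equation}
Call $\theta\in\cK$ \emph{regular} for $\cF$ if $\cD(\theta,\cF)\le\varepsilon_d$.

\emph{Step 3: a joint central limit theorem for regular vectors.}
Take any deterministic sequence of frames and a fixed number of regular vectors for each. Pass to a subsequence along which their inner products $\theta^T\bar\theta$ and the numbers $b^T\theta/\sqrt p$ converge.

Fix an odd $r>\ell$. Since $s_r\to\sigma_r\ne0$, regularity gives
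\[
E_uF_{\theta,r}F_{\bar\theta,r}=\theta^T\mathbf Q_r\bar\theta=\theta^T\bar\theta+o(1),
\qquad \operatorname{cum}_4\tilde F_{\theta,r}\to0 .
\]
Different degrees are uncorrelated. By the fourth moment theorem, any finite collection of the $F_{\theta,r}(u)$ is asymptotically jointly Gaussian. The degrees above $R\ge\ell$ contribute to (\ref{dec}) a variance
\[
\sum_{r>R}s_r^2\,\theta^T\mathbf Q_r\theta=\zeta_R^2\|\theta\|^2+o(1),
\]
and $\zeta_R\to0$ as $R\to\infty$. Finally, $t$ is independent of $u$. Thus $t$ and the variables $X_\theta(u,t)$ have the same joint limit law as $t_1^\circ$ and the variables $X^\circ_{\theta,1}$. Their second moments converge to those of the limit as well.

Put $V(\theta)=e(X_\theta(u,t),t)^2$ and $V^\circ(\theta)=e(X^\circ_{\theta,1},t_1^\circ)^2$. The sequence of frames and vectors was arbitrary, so two conclusions hold uniformly over frames and regular vectors.
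\begin{itemize}
\item[(i)] For a fixed bounded continuous function of finitely many $V(\theta)$, the expectation changes by $o(1)$ when $V$ is replaced by $V^\circ$.
\item[(ii)] For fixed $J$, $\;E(V(\theta)-J)_+=E(V^\circ(\theta)-J)_++o(1)\le C/J+o(1)$.
\end{itemize}

\emph{Step 4: exchanging the rows.}
Fix a frame and a nonempty set $\Theta$ of regular vectors with $\log|\Theta|\le C'p$, where $C'$ is any constant. We show that, uniformly in these choices,
\begin{equation}\label{swap}
E\min_\Theta H^2-E\min_\Theta(H^\circ)^2=o(p).
\end{equation}
For $\beta>0$, the quantity $-\beta^{-1}\log\sum_{\theta\in\Theta}\exp(-\beta H(\theta)^2)$ is within $C'p/\beta$ of $\min_\Theta H^2$, and likewise for $H^\circ$. Replace the rows by Gaussian rows one at a time. Given the other rows, one replacement changes the expectation of this quantity by
\begin{equation}\label{one}
\beta^{-1}\big|E\log\langle e^{-\beta V}\rangle-E\log\langle e^{-\beta V^\circ}\rangle\big| ,
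\end{equation}
where $\langle\cdot\rangle$ is the average under a probability measure on $\Theta$ determined by the other rows.

Let $V_J=\min(V,J)$, and let $\langle\cdot\rangle_J$ be the average reweighted by $e^{-\beta V_J}/\langle e^{-\beta V_J}\rangle$. This weight is at most one where $V\ge J$. By Jensen's inequality,
\[
0\le\log\langle e^{-\beta V_J}\rangle-\log\langle e^{-\beta V}\rangle
=-\log\langle e^{-\beta(V-J)_+}\rangle_J\le\beta\langle(V-J)_+\rangle .
\]
By (ii), truncating $V$ and $V^\circ$ at $J$ changes (\ref{one}) by at most $C/J+o(1)$.

After truncation the argument of the logarithm lies in $[e^{-\beta J},1]$. On this interval the logarithm is a uniform limit of polynomials. Each moment $E\langle e^{-\beta V_J}\rangle^s$ is an average, over $s$-tuples in $\Theta$, of expectations covered by (i). Hence (\ref{one}) is $o(1)$ for fixed $\beta$, uniformly over the measure on $\Theta$. Summing over the $m\le Kp$ rows and then letting $\beta\to\infty$ proves (\ref{swap}).

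\emph{Step 5: the choice of $\Theta$.}
Let $\mathcal N\subset\cK$ be an $\eta$-net of $\cK$ with $\log|\mathcal N|\le C_\eta p$, and let $\theta^\circ$ minimize $H^\circ$ over $\mathcal N$. The matrix with rows $g_i$ has operator norm at most $C\sqrt p$ w.h.p., and the same bound holds for $\|t^\circ\|$. So $H^\circ$ is $C\sqrt p$-Lipschitz in $\theta$ w.h.p. It follows that $H^\circ(\theta^\circ)\le C_1\eta\sqrt p$ w.h.p., with $C_1$ independent of $\eta$. Define
\[
\Theta(\cF)=\{\theta\in\mathcal N:\ \theta\text{ is regular for }\cF,\ \ \Gamma(\theta,\cF)\le\Gamma_0/\delta\}.
\]
The vector $\theta^\circ$ is independent of $\cF$. By (\ref{reg}) and Markov's inequality, it lies in $\Theta(\cF)$ with probability at least $1-\delta-o(1)$. Apply Markov's inequality once more. For a set of frames of probability at least $1-2\delta-o(1)$, the set $\Theta(\cF)$ is nonempty and
\[
P\Big(\min_{\Theta(\cF)}H^\circ\le C_1\eta\sqrt p\ \Big|\ \cF\Big)\ge\frac12 .
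\]

Fix such a frame. In both cases $t_i^\circ$ can be written as a Lipschitz function of a standard normal variable. Thus $\min_{\Theta(\cF)}H^\circ$ is an $O(1)$-Lipschitz function of independent standard normal variables, and its variance is $O(1)$. Its second moment is then at most $2C_1^2\eta^2p$ for large $d$. By (\ref{swap}),
\[
E\Big[\min_{\Theta(\cF)}H^2\ \Big|\ \cF\Big]\le3C_1^2\eta^2p .
\]
Choose $\eta$ with $3C_1^2\eta^2\le\varepsilon^2\delta/2$. Let $\hat\theta$ minimize $H$ over $\Theta(\cF)$, or be a fixed point of $\mathcal N$ if that set is empty. Markov's inequality completes the proof.
\end{pf}

\subsection*{Solution of the Gaussian problem}

\begin{lemma}\label{gauss}
We have $\min_\cK H^\circ=o_P(\sqrt p)$ in each of the following cases.

(a) Let $0<\nu'<\nu_\star$, let $\kappa>0$ be small enough in terms of $\nu'$ and $\ell$, and let $M\ge1$ be arbitrary. Suppose that $k\le p$, $k/p\to1$, $m/p\to\nu'M$, $\|b\|^2/p\to1$ and $\sum_jb_j^6\le16p$. Take $t_i^\circ$ uniform on $[0,M]$, and
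\[
e(x,t)=(\kappa(1+t)-x)_+,\qquad
\cK=\Big\{\theta:\ \sum_j\theta_j^4\le25/p,\ \ b^T\theta\ge\sqrt p/2\Big\}.
\]

(b) Let $\nu'>\nu_\star$ and let $M$ be large enough. Then let $\kappa>0$ be small enough and $K$ large enough. Suppose that $k/p\to\nu'M$, $m=p$, $b\in[0,M]^k$, and that the empirical law of $b$ tends to the uniform law on $[0,M]$. Take $t_i^\circ\sim N(0,1)$, and
\[
e(x,t)=|x|,\qquad
\cK=\Big\{\theta:\ \sum_j\theta_j^4\le K/p,\ \ \theta_j\ge\kappa/\sqrt p\ \text{ for all }j\Big\}.
\]
\end{lemma}

\begin{pf}
Put $Z_t=(Z-t/\sqrt3)_+$. Integrating in $t$ first and using $EZ_+^3=\gamma_1$, we get
\begin{equation}\label{ints}
\int_0^\infty EZ_t^2\,dt=\frac{\gamma_1}{\sqrt3},\qquad
\int_0^\infty t\,EZ_t\,dt=\frac{\gamma_1}2,\qquad
\int_0^\infty E[ZZ_t]\,dt=\frac{\sqrt3\,\gamma_1}2 .
\end{equation}
Write $H^\circ/\zeta$ as a maximum of linear forms in $\xi$, over $\{\xi\ge0,\|\xi\|\le1\}$ in case (a) and over the unit ball in case (b). We apply (\ref{cgmt}) given $t^\circ$. It suffices to find w.h.p.\ a point of $\cK$ at which the inner maximum on the right side of (\ref{cgmt}) is zero.

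(a) The inner maximum is zero if
\begin{equation}\label{pa}
\Big\|\Big(\|\theta\|g+\frac\kappa\zeta(1+t^\circ)-t^\circ\,\frac{b^T\theta}{\sqrt p}\Big)_+\Big\|+\theta^Tg'\le0 ,
\end{equation}
where the operations are coordinatewise. Take $\theta=(b-\sqrt2\,g')/\sqrt{3p}$. In probability,
\[
\|\theta\|\to1,\qquad b^T\theta/\sqrt p\to1/\sqrt3,\qquad \theta^Tg'/\sqrt p\to-\sqrt{2/3}.
\]
We have $\sum_jb_j^4\le7p$, and $\sum_j(g_j')^4\le4p$ w.h.p. Hence $\theta\in\cK$ w.h.p. The squared norm in (\ref{pa}), divided by $p$, converges in probability to a limit that is at most
\[
\nu'\int_0^\infty E\big(Z+\kappa(1+t)/\zeta-t/\sqrt3\big)_+^2\,dt .
\]
This bound does not involve $M$. As $\kappa\to0$ it tends to $\nu'\gamma_1/\sqrt3<2/3$. So (\ref{pa}) holds w.h.p.\ for small $\kappa$.

(b) The inner maximum is zero if
\begin{equation}\label{pb}
\big\|\,\|\theta\|g+t^\circ\,b^T\theta/\sqrt p\,\big\|+\theta^Tg'\le0 .
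\end{equation}
Take $\theta_j=\{(-g_j'-b_j/\sqrt3)_++\kappa\}/\sqrt p$. This vector lies in $\cK$ w.h.p.\ if $K$ is large, and it is independent of $g$ and $t^\circ$. The squared norm in (\ref{pb}), divided by $p$, therefore equals $\|\theta\|^2+(b^T\theta)^2/p+o_P(1)$.

Put $x=\nu'\gamma_1$. Let $d\to\infty$, then $\kappa\to0$, and then $M\to\infty$. By (\ref{ints}),
\[
\|\theta\|^2\to x/\sqrt3,\qquad b^T\theta/\sqrt p\to x/2,\qquad \theta^Tg'/\sqrt p\to-\sqrt3\,x/2 .
\]
Since $x>2/\sqrt3$, we have $x/\sqrt3+x^2/4<3x^2/4$. So (\ref{pb}) holds w.h.p.\ for large $M$ and small $\kappa$.
\end{pf}

In the two applications below, $b$ is random, independent of the frame and the rows, and satisfies the hypotheses in probability. We condition on $b$, which adds $o(1)$ to the failure probabilities.

\subsection*{Non-separability when $\nu>\nu_\star$}

Choose $\nu'\in(\nu_\star,\nu)$. Take $M\ge M_0$, $\kappa$ and $K$ as in Lemma \ref{gauss}(b), and put $k=\lfloor\nu'Mp\rfloor$. Since $\nu'>1$, we have $k\ge M_0p$ for large $d$. The sample contains at least $k+k_0$ observations in the band w.h.p.

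Use the first $k$ band observations $(u_i,T_i)$ as the pairs $(v_j,b_j)$, and the next $k_0$ as the reserve. Use the $p$ features as the rows. This is legitimate because $\chi$ is symmetric and the Student variables $B_j$ converge to $N(0,1)$ with bounded sixth moments.

Apply Lemmas \ref{transfer} and \ref{gauss}(b) with $\Gamma=0$ and $\varepsilon=c_1\kappa/2$. Let $\lambda\in\mR^n$ consist of $\hat\theta$, its reserve weights, and zeros elsewhere. With probability at least $1-3\delta-o(1)$,
\[
\lambda\ge0,\qquad \lambda_i\ge\kappa/\sqrt p\ \text{ on the first $k$ band observations},\qquad
\|A^T\lambda\|\le c_1\kappa\sqrt p/2 .
\]
Suppose that a unit vector $\theta$ separates the data. All entries of $A\theta$ are then positive, and Lemma \ref{round}(b) gives
\[
c_1\kappa\sqrt p/2\ \ge\ \lambda^TA\theta\ \ge\ \frac\kappa{\sqrt p}\sum_{i\le k}|(A'\theta)_i|\ \ge\ c_1\kappa\sqrt p .
\]
This is a contradiction. As $\delta$ is arbitrary, the probability of separability tends to zero.

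\subsection*{Separability when $\nu<\nu_\star$}

Choose $\nu'\in(\nu,\nu_\star)$, and take $\kappa\le\zeta/16$ as in Lemma \ref{gauss}(a). The constant $M$ will be chosen last. Use the first $k=p-k_0$ features $(v_j,B_j)$ as the pairs $(v_j,b_j)$, and the other $k_0$ as the reserve. The conditions on $b$ hold in probability, because $EB_j^2\to1$, $EB_j^6\to15$ and $EB_j^{12}$ is bounded. Use the first $m=\lceil\nu'Mp\rceil$ band observations as the rows. These include all band observations of the sample w.h.p.

We must also control the observations outside the band. By (\ref{typ}), w.h.p.\ all $T_i$ are at most $T_{\max}=a^{-1}D^{-1/4}\sqrt p$. Define
\[
\Gamma(\theta,\cF)=\frac np\int_M^{T_{\max}}E_u\,e\big(X_\theta(u,t),t\big)^2f_T(t)\,dt .
\]
We claim that for large $d$
\begin{equation}\label{far}
\sup_{\theta\in\cK}E\,\Gamma(\theta,\cF)\le C_2/M,\qquad\text{with $C_2$ independent of $M$.}
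\end{equation}
Neither $\cK$ nor the law of the frame depends on $M$, so neither do the constants in the next estimates.

Fix $\theta\in\cK$, a unit vector $u$ and $t\in[M,T_{\max}]$. Put $\bar X=\sum_j\theta_j\mu(\delta_j)$, with $\delta_j=atb_j/\sqrt p$ as before. We have $b^T\theta\ge\sqrt p/2$ and $t^2/p\le a^{-2}D^{-1/2}$. So (\ref{d2}) gives $\bar X\ge\zeta t/4$ for large $d$. Since $\kappa(1+t)\le\zeta t/8$,
\begin{equation}\label{tail}
e(X_\theta,t)^2\le\big(|X_\theta-\bar X|-\zeta t/8\big)_+^2\le64\,(X_\theta-\bar X)^4/(\zeta t)^2 .
\end{equation}
The difference $X_\theta-\bar X$ is a sum of three terms, each with bounded fourth moment over the frame.
\begin{itemize}
\item The first is $\sum_j\theta_j\{\chi(u,t;v_j,b_j)-\mu(\delta_j)\}$. The expressions in braces are independent, centered and bounded, so its fourth moment is at most $C\|\theta\|^4$.
\item The second is the conditional mean of the reserve sum given the $v_j$. Here $b'$ has a symmetric law, so $E_{b'}\chi(u,t;v',b')$ is an odd function of $u^Tv'$ bounded by one. Let $\bar s_r\in[-1,1]$ be its coefficient on $q_r$. As in (\ref{cancel}), the conditional mean equals $-\sum_{r\le\ell}\bar s_rF_{\theta,r}(u)$, and (\ref{mom}) bounds its fourth moment.
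\item The third is the reserve sum minus its conditional mean. It is an average of $k_0$ conditionally i.i.d.\ centered terms. By (\ref{mom}) its fourth moment is at most $Cd^{2\ell}/k_0^2\to0$.
\end{itemize}
Inserting these bounds in (\ref{tail}) and using (\ref{dens}) proves (\ref{far}).

Fix $\delta>0$, put $\varepsilon=\kappa\eta_0/2$, and choose $M$ with $C_2/(M\delta^2)\le\varepsilon^2$. Apply Lemmas \ref{transfer} and \ref{gauss}(a) with $\Gamma_0=C_2/M$. Let $\bar\theta\in\mR^p$ consist of $\hat\theta$ and its reserve weights, so that $(A\bar\theta)_i=X_{\hat\theta}(u_i,T_i)$. Set
\[
e_i=\big(\kappa(1+T_i)-(A\bar\theta)_i\big)_+,\qquad i\le n .
\]
With probability at least $1-3\delta-o(1)$, the band contributes at most $\varepsilon^2p$ to $\sum_ie_i^2$, and $\Gamma(\hat\theta,\cF)\le\varepsilon^2\delta$.

The vector $\bar\theta$ depends only on the features and the band sequence. Given these, the observations with $M<T_i\le T_{\max}$ contribute $p\,\Gamma(\hat\theta,\cF)$ to $\sum_ie_i^2$ in expectation. By Markov's inequality, with probability at least $1-4\delta-o(1)$,
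\[
\Big(\sum_{i\le n}e_i^2\Big)^{1/2}\le\sqrt2\,\varepsilon\sqrt p\le\kappa\eta_0\sqrt p .
\]

Suppose that on this event the data are not separable. By Gordan's theorem of the alternative, there is a unit vector $\lambda\ge0$ with $A^T\lambda=0$. Then
\[
0=\lambda^TA\bar\theta\ \ge\ \kappa\sum_i\lambda_i(1+T_i)-\sum_i\lambda_ie_i
\ \ge\ \kappa\sum_i\lambda_i(1+T_i)-\kappa\eta_0\sqrt p .
\]
Thus $\lambda\in\Lambda$, which Lemma \ref{round}(a) excludes w.h.p. As $\delta$ is arbitrary, the data are separable w.h.p. \hfill$\square$

\section*{Proof of Corollary \ref{cor1}}

Let $p_\ell=(3\zeta_\ell^2n^2d/(2\pi))^{1/3}$ and fix $\varepsilon\in(0,1)$. In the stated range of $n$, both widths $p=\lfloor(1\pm\varepsilon)p_\ell\rfloor$ satisfy Assumption \ref{a2}, and $n/n_\ell\to(1\pm\varepsilon)^{-3/2}$. By Proposition \ref{prop1}, w.h.p.\ the data are separable at the larger width and not at the smaller one. This proves the first statement.

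For the second, it suffices to show that $p_{\min}/(n^2d)^{1/3}\in[1/\omega,\omega]$ w.h.p.\ for every sequence $\omega\to\infty$ with $\omega\le\log d$. After passing to a subsequence, either $n$ lies in one of the ranges already treated, or $n\asymp d^{(3\ell-1)/2}$ for an odd $\ell\ge3$. In the latter case the sample sizes $\lfloor n/\omega\rfloor$ and $\lceil n\omega\rceil$ lie in the two adjacent ranges. Since $p_{\min}$ is nondecreasing in the sample size, w.h.p.
\[
c\,\omega^{-2/3}\le p_{\min}/(n^2d)^{1/3}\le C\omega^{2/3},
\]
which gives the claim. \hfill$\square$

\section*{Proof of Corollary \ref{cor2}}

The support of $X$ shows that $\tilde\tau\sim\gamma_\star/(\gamma_1\sqrt\psi)$ as $\psi\to\infty$. The variable $YZ_1$ has the law of $\rho|Z|+\tilde\tau Z'$, where $Z'$ is an independent copy of $Z$. Put $c=-x/\tilde\tau$ in (\ref{alphaG}). For $x>0$, dominated convergence gives
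\[
\frac{E(cYZ_1+Z_2)_+^2}{\tilde\tau}
=\gamma_1\int_0^\infty e^{-\tilde\tau^2t^2/2}\,E\big(\sqrt{1+x^2}\,Z-x\rho t\big)_+^2\,dt
\longrightarrow\frac{\gamma_1^2(1+x^2)^{3/2}}{3x}.
\]
The left side is convex in $x\in\mR$. The limit has a strict minimum at $x=1/\sqrt2$, with value $\sqrt3/\pi$. Hence the minima converge, and
\[
\alpha_G(\psi)\sim\frac{\pi}{\sqrt3\,\tilde\tau}\sim\sqrt{\frac{2\pi}3}\,\frac{\sqrt\psi}{\zeta_1}.
\]
Taking $\psi=p/d$ gives the stated limit. Finally, all odd coefficients $\sigma_r$ are nonzero, and $\sigma_r^2\asymp r^{-3/2}$ for odd $r$ by Stirling's formula. So $\zeta_\ell$ decreases strictly along odd $\ell$, and $\zeta_\ell\asymp\ell^{-1/4}$. \hfill$\square$

\section*{Proof of Proposition \ref{prop2}}

Condition on features satisfying their part of (\ref{typ}) and $\sum_jB_j^2\le2p$. These conditions hold w.h.p. Since $\cE(0)=1$, let $\theta\ne0$. Consider a fresh observation with $S=s\le c_2\sqrt{D/p}$, where $c_2\le1$. Its margin is
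\[
f(u)=\sum_j\theta_j\sign\big(\sqrt D\,u^Tv_j+sB_j/\sqrt D\big).
\]
With $c$ the constant of Lemma \ref{small}, we have $\|f\|_1\ge c^2\|f\|_2\ge c^3\|\theta\|$. By (\ref{mu}) and the Cauchy--Schwarz inequality, $Ef\le Cc_2\|\theta\|$. For small $c_2$ this is at most $\|f\|_1/2$. Then
\[
\|f\|_2\,P_u(f<0)^{1/2}\ \ge\ E(-f)_+=\tfrac12(\|f\|_1-Ef)\ \ge\ \tfrac14c^2\|f\|_2 .
\]
So such an observation is misclassified with probability at least $c^4/16$, whatever $\theta$ is. The event $S\le c_2\sqrt{D/p}$ has probability of order $\sqrt{d/p}$, and the lower bound follows.

For the upper bound take $\theta_j=\sign(B_j)$. Given a fresh observation $(u,S)$, the margin is a sum of $p$ i.i.d.\ signs. Their mean is $E_B\,\mu(S|B|/\sqrt D)\ge c\min(S/\sqrt D,1)$. By Hoeffding's inequality and the boundedness of the density of $S$,
\[
E\,\cE(\theta)\le E\exp(-cpS^2/D)+e^{-cp}\le C\sqrt{d/p}.
\]
This completes the proof. \hfill$\square$

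\end{document}
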